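# On the Learning Curve of Gaussianization Networks with Random Orthogonal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussianization is a normalizing flow that alternates random orthogonal matrices with coordinate-wise activations, fitted one layer at a time. Its convergence rate in Kullback–Leibler divergence has been derived only for Gaussian input of small loss, where the required depth is linear in the dimension $d$. The rate for non-Gaussian input has remained open. In this work, we determine it in the small-loss regime. We prove that the tangent kernel of the fitting process stays constant for any polynomial number of layers, and we deduce an explicit formula for the whole learning curve. A harmonic Hermite component of degree $j$ loses its share of the loss at the rate $j!\,d^{1-j}$ per layer, to leading order. Every other component of degree $j\ge3$ loses half of its share sooner, while the remaining half needs order $d^{j-1}$ layers. The linear law is the case $j=2$.

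## 1 Introduction

Normalizing flows learn a distribution by mapping it to a standard Gaussian. Gaussianization [1, 2] is among the simplest of them. Each layer rotates the data and then makes every coordinate standard normal, so no backpropagation is needed. The same iteration is used for distribution transfer [3], and it underlies later generative models [4, 5].

The basic question is how fast the loss falls with depth. Draxler et al. [6] answered it for random rotations and Gaussian input of small loss: a layer multiplies the expected loss by approximately $1-2/(d+2)$. They studied other inputs experimentally, and they pointed out that no general guarantee in Kullback–Leibler (KL) divergence was known. For non-Gaussian input, the activations are nonlinear and depend on all earlier weights, so the distribution leaves every convenient parametric family.

We approach this problem with an idea of Huang, Du and Xu [7]. They showed that the dependence within a Haar orthogonal matrix is weak enough for moment arguments designed for independent weights to go through. Pre-activations are then asymptotically Gaussian, and the neural tangent kernel [8] is deterministic and constant during training. Their theorems concern fixed depth and fixed activations. We develop the idea for fitted activations and depth $d^K$, with $K$ arbitrary. Our contributions are the following.

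- We identify the tangent kernel of Gaussianization and compute its spectrum.
- We prove that, when the initial loss is polynomially small in $d$, this kernel stays constant through any polynomial depth. The network then acts on the input density as a product of random projections.
- We obtain the asymptotically exact KL learning curve of each such input, under a mild regularity condition. To our knowledge, this is the first KL convergence rate for general non-Gaussian input.

## 2 Related Work

Weak convergence of Gaussianization and of iterative distribution transfer was studied in [1, 3, 10]. Li and Moosmüller [11] interpret the iteration as stochastic gradient descent on the sliced Wasserstein distance. Cozzi and Santambrogio [12] prove an $O(1/t)$ bound on the squared sliced distance along the continuous flow to a Gaussian. That distance does not control the KL loss. Thurin, Boyer and Nadjahi [13] obtain rates for decreasing step sizes under a Łojasiewicz condition, which they verify along the trajectory for Gaussian input. The closest result to ours is Theorem 2 of [6], whose rate is one term of our formula.

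Our proof follows the lazy-training scheme of [7, 8, 9]. The use of two independent samples to study random projections comes from Diaconis and Freedman [14], and our expansion of the activation is of Cornish–Fisher type. Hermite analysis of ridge functions appears in [15], and the linearized process is a block version of the randomized Kaczmarz method [16]. Polynomial staircases are familiar from kernel regression [17], and the exponent $j-1$ also occurs for online gradient descent [18].

## 3 Preliminaries

### 3.1 Networks and Loss

Let $\gamma$ be the standard Gaussian measure, and let $\varphi$ and $\Phi$ be its one-dimensional density and distribution function. Let $X_0\sim\mu$ take values in $\mathbb R^d$. Let $Q_0,Q_1,\dots$ be independent Haar orthogonal matrices, where $Q_t$ has rows $\theta_{t,1},\dots,\theta_{t,d}$.

We write $\mathbb E$, $\mathbb P$ and $\|\cdot\|_q$ for expectation, probability and $L^q$ norm over the data, with the weights fixed. We write $\mathbf E$ and $\mathbf P$ for the weights and for uniform unit vectors $\theta,\theta'$. The network is
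$$X_{t+1}=\sum_{i=1}^d\theta_{t,i}\,\sigma_{t,\theta_{t,i}}(\theta_{t,i}\cdot X_t),\qquad \sigma_{t,\theta}(y)=\Phi^{-1}\big(\mathbb P(\theta\cdot X_t\le y)\big).$$
Up to a final rotation, this is a fully connected network with independent Haar weights $Q_tQ_{t-1}^T$.

The loss is $\mathcal L_t=\mathrm{KL}(X_t\|\gamma)$, which is a function of the weights. Each activation is injective on a set of full measure, so the chain rule gives the standard identity [1, 2]
$$\mathcal L_t-\mathcal L_{t+1}=\sum_{i=1}^d\mathrm{KL}(\theta_{t,i}\cdot X_t\,\|\,\gamma).\tag{1}$$

### 3.2 Input Distributions

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. Let $\mathcal H_j$ be the space of Hermite polynomials of degree $j$ on $\mathbb R^d$. For $0\le n\le j/2$, let $\mathcal H_{j,n}\subset\mathcal H_j$ consist of those whose leading homogeneous part is $|x|^{2n}$ times a harmonic polynomial. These spaces form an orthogonal decomposition of $L^2(\gamma)$.

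Write $d\mu/d\gamma=1+sf$ with $s>0$ and $\|f\|=1$, so that $s^2$ is the $\chi^2$ divergence. Let $w_j$ and $w_{j,n}$ be the squared norms of the projections of $f$ on $\mathcal H_j$ and $\mathcal H_{j,n}$. All these quantities may depend on $d$. For some fixed integer $K\ge1$, we assume:

**(i) Small loss:** $d^{-K}\le s\le d^{-1/K}$.

**(ii) Regularity:** $\lim_{m\to\infty}\limsup_{d\to\infty}\sum_{j>m}w_j=0$.

Condition (i) remains true when $K$ is increased. Condition (ii) holds if $\|\nabla f\|$ is bounded, or if $f$ is a fixed function of finitely many coordinates.

### 3.3 Tangent Kernel

Let $h_j$ be the normalized univariate Hermite polynomial, and put $h_{j,\theta}(x)=h_j(\theta\cdot x)$. Then $h_j'=\sqrt j\,h_{j-1}$ and $\langle h_{j,\theta},h_{j,\theta'}\rangle=(\theta\cdot\theta')^j$.

Fix $m$ and set $\mathcal P=\mathcal H_1\oplus\dots\oplus\mathcal H_m$. We record the moments of $X_t$ in the polynomial $u_t\in\mathcal P$ defined by
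$$\langle u_t,P\rangle=\mathbb EP(X_t),\qquad P\in\mathcal P.$$
Thus $u_0$ is the projection of $sf$ on $\mathcal P$.

Let $\Pi_t$ be the orthogonal projection on the span of the orthonormal family $\{h_{j,\theta_{t,i}}:1\le j\le m,\ 1\le i\le d\}$. Let $\mathcal N$ act as multiplication by $j$ on $\mathcal H_j$. Define operators $\Theta$ and $M_t$ on $\mathcal P$ by
$$\Theta=\mathbf E\,\Pi_t,\qquad \langle P,M_tP'\rangle=\mathbb E\big[\nabla P(X_t)\cdot\nabla\mathcal N^{-1}P'(X_t)\big].$$
We will show that $u_{t+1}\approx u_t-M_t\Pi_tu_t$, so $M_t\Theta$ plays the role of the empirical tangent kernel. At the Gaussian, integration by parts gives $M_t=I$, and the kernel is $\Theta$.

## 4 Theoretical Results

### 4.1 The Tangent Kernel at the Gaussian

**Theorem 1.** *The operator $\Theta$ acts on $\mathcal H_{j,n}$ as multiplication by*
$$\lambda_{j,n}=\frac{j!}{2^n\,n!}\prod_{i=1}^{j-n-1}\frac1{d+2i}\in(0,1].$$

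In particular, $\lambda_{j,n}$ has order $d^{1-j+n}$. The values $\lambda_{1,0}=\lambda_{2,1}=1$ reflect that one layer corrects the mean and the total variance. The value $\lambda_{2,0}=2/(d+2)$ is the rate found in [6].

### 4.2 The Tangent Kernel During Training

Define the linearized process by $v_0=u_0$ and $v_{t+1}=(I-\Pi_t)v_t$.

**Theorem 2.** *Assume (i), and fix any $m\ge m_0(K)$. There is $c>0$ such that, with probability tending to one as $d\to\infty$,*
$$\max_{t\le d^K}\Big(\|X_t-X_0\|_2+\|M_t-I\|_{\rm op}\Big)\le d^{-c}.$$
*Moreover,*
$$\max_{t\le d^K}\|u_t-v_t\|^2+\sum_{t<d^K}\|\Pi_t(u_t-v_t)\|^2=o_{\mathbf P}(s^2).$$

The depth may exceed any given power of $1/s$, so adding up one-layer errors of size $s^2$ does not prove this. We instead bound each error by the progress available at that layer. The total progress is at most the initial loss.

### 4.3 The Learning Curve

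**Theorem 3.** *Assume (i) and (ii), and define*
$$\Gamma_d(t)=\sum_{j\ge2}w_{j,0}(1-\lambda_{j,0})^t+\frac12\sum_{j\ge3}\ \sum_{1\le n\le j/2}w_{j,n}\Big[(1-\lambda_{j,n})^{2t}+(1-\lambda_{j,0})^t\Big].$$
*Then, as $d\to\infty$,*
$$\max_{1\le t\le d^K}\left|\frac{\mathcal L_t}{\mathcal L_0}-\Gamma_d(t)\right|\longrightarrow0\quad\text{in probability}.$$

The factor $1/2$ comes from the randomness of the projections. When a layer removes energy from a component with $j\ge3$ and $n\ge1$, it scatters an asymptotically equal amount into $\mathcal H_{j,0}$. This is the slowest space of degree $j$.

For fixed $k\ge2$ and $d^{k-1}\ll t\ll d^k$, the formula gives
$$\frac12\sum_{j>k}w_j-o_{\mathbf P}(1)\ \le\ \frac{\mathcal L_t}{\mathcal L_0}\ \le\ \sum_{j>k}w_j+o_{\mathbf P}(1).$$
In particular, some depth $o(d^2)$ removes almost all of the loss if and only if $w_1+w_2\to1$.

## 5 Examples

Throughout this section, $s$ satisfies (i), $\tau>0$ is fixed, and limits are in probability.

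**Gaussian input.** Let $\mu=N(0,\Sigma)$ with $\operatorname{tr}\Sigma=d$. Then
$$s^2=\det\big(I-(\Sigma-I)^2\big)^{-1/2}-1\sim\tfrac12\|\Sigma-I\|_F^2=s^2w_{2,0}.$$
The curve is $(1-2/(d+2))^t+o(1)$, in agreement with [6].

**A non-Gaussian subspace.** Let $f$ be a fixed function of finitely many coordinates. Its degree-$j$ part satisfies $\langle f_j,\Theta f_j\rangle=O(d^{1-j})$, so $w_{j,n}=O(1/d)$ for $n\ge1$. For every $k\ge2$,
$$\mathcal L_{\lfloor\tau d^{k-1}\rfloor}/\mathcal L_0\longrightarrow w_k\,e^{-k!\,\tau}+\sum_{j>k}w_j.$$
Skewness is therefore learned on the scale of $d^2/6$ layers, and kurtosis on the scale of $d^3/24$ layers.

**Radial input.** Let $f$ be the unit element of $\mathcal H_{4,2}$ with positive leading coefficient. It is bounded below uniformly in $d$, so $1+sf$ is a density. Then
$$\mathcal L_{\lfloor\tau d\rfloor}/\mathcal L_0\to\tfrac12(1+e^{-6\tau}),\qquad \mathcal L_{\lfloor\tau d^3\rfloor}/\mathcal L_0\to\tfrac12e^{-24\tau}.$$
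The early layers suggest that linear depth suffices, but the second half of the loss needs cubic depth.

## 6 Conclusion

We have determined the convergence rate of Gaussianization with random rotations for non-Gaussian input of small loss. The rate is an explicit function of the Hermite spectrum of the input, and it is valid through every polynomial depth. The result assumes exactly fitted marginals and a polynomially small initial loss. We do not determine the curve for inputs of constant or large loss, or for marginals estimated from samples.

## A Appendix

We use the parameters
$$T=d^K,\quad \varepsilon=\tfrac1{10K},\quad \kappa=32K+80,\quad R=\sqrt{2\kappa\log d},\quad N=7\kappa,\quad m\ge m_0:=18N^2,\quad p=8m.$$
Thus $s\le d^{-10\varepsilon}$. Constants depend only on $K$, $m$ and any indicated moment order, and $d$ is large. An event is *overwhelming* if it fails with probability $O(d^{-a})$ for every $a$.

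We use three standard facts, with $q\ge2$ and constants independent of the dimension.

- **Gaussian hypercontractivity.** A scalar or vector polynomial of bounded degree satisfies $\|P\|_{L^q(\gamma)}\le C_q\|P\|$. Also $\|\nabla P\|^2\le(\deg P)\|P\|^2$.
- **Burkholder's inequality.** Euclidean martingale differences satisfy $\|\max_t|\sum_{r<t}Y_r|\|_{L^q}^2\le C_q\sum_r\|Y_r\|_{L^q}^2$.
- **The Donsker–Varadhan inequality.** For bounded $g$, we have $\mathrm{KL}(\nu\|\gamma)\ge\nu(g)-\log\gamma(e^g)$.

We also have
$$\|X_t\|_q\le C_q\sqrt d,\qquad \mathbf E|\theta\cdot x|^q\le C_q(|x|/\sqrt d)^q.\tag{2}$$
For $t\ge1$, the first bound holds because every coordinate of $Q_{t-1}X_t$ is standard normal. For $t=0$, it follows from Cauchy–Schwarz. Finally, $\mathcal L_t\le\mathcal L_0\le s^2$, so every $X_t$ has a density.

### A.1 The Kernel at the Gaussian

The first lemma is our form of the principle in [7] that orthogonal rows behave like independent ones. A related variance computation appears in [20].

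**Lemma 1.** *(a) Let $\theta_1,\dots,\theta_d$ be the rows of a Haar matrix, and let $g$ take values in a Euclidean space. Then*
$$\mathbf E\Big|\sum_ig(\theta_i)-d\,\mathbf Eg(\theta)\Big|^2\le2d\,\mathbf E|g(\theta)|^2.$$
*(b) A homogeneous polynomial $b$ of degree $l\le2m$ satisfies $(\mathbf E|b(\theta)|^q)^{1/q}\le C_q(\mathbf E\,b(\theta)^2)^{1/2}$.*

*Proof.* (a) We may assume $\mathbf Eg=0$. The map $g\mapsto\mathbf E[g(\theta_2)\mid\theta_1]$ is the spherical Radon transform. It vanishes on spherical harmonics of odd degree. On those of even degree $l\ge2$, its eigenvalue is [19]
$$(-1)^{l/2}\frac{1\cdot3\cdots(l-1)}{(d-1)(d+1)\cdots(d+l-3)}\le\frac3{d^2-1}.$$
The variance is therefore at most $\big(d+\tfrac{3d(d-1)}{d^2-1}\big)\mathbf E|g|^2\le2d\,\mathbf E|g|^2$.

(b) For a standard Gaussian vector $z$, we have $\|b(\theta)\|_{L^q}=\|b(z)\|_{L^q}/\||z|^l\|_{L^q}$. Apply hypercontractivity to the numerator, and bound the denominator below by its $L^2$ counterpart. ∎

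**Proof of Theorem 1.** For $P\in\mathcal H_j$, put $UP(\theta)=\sqrt d\,\langle P,h_{j,\theta}\rangle$. By Gaussian integration by parts, $UP$ is $\sqrt{d\,j!}$ times the leading part of $P$. Hence $U$ is injective and maps $\mathcal H_{j,n}$ onto the spherical harmonics of degree $l=j-2n$.

On $\mathcal H_j$ we have $\Theta=U^*U$, while $UU^*$ has integral kernel $d(\theta\cdot\theta')^j$. Let $Y$ be a homogeneous harmonic polynomial of degree $l$. Then $Y\in\mathcal H_l$, and expanding $y^j$ in Hermite polynomials gives
$$\mathbf E_{\theta'}\big[(\theta\cdot\theta')^jY(\theta')\big]=\frac{\int(\theta\cdot z)^jY(z)\,d\gamma}{\int|z|^{j+l}\,d\gamma}=\frac{j!}{2^nn!}\cdot\frac{Y(\theta)}{d(d+2)\cdots(d+j+l-2)}.$$
Multiplying by $d$ gives $\lambda_{j,n}$. This is at most one because $\Theta$ is an average of projections. ∎

We record the related bound
$$\langle h_{j,\theta},\Theta h_{j,\theta}\rangle=d\,\mathbf E(\theta\cdot\theta')^{2j}\le Cd^{1-j}.\tag{3}$$

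### A.2 The Kernel during Training

Put $Z_t=X_t-X_0$ and
$$G_t=\langle u_t,\Theta u_t\rangle,\qquad D_t=\|\Theta u_t\|^2\le G_t,\qquad \xi_t=(\Pi_t-\Theta)u_t.$$
For a unit vector $\theta$, suppressing $t$ in the notation, put
$$c_j(\theta)=\mathbb Eh_j(\theta\cdot X_t),\qquad \alpha(\theta)^2=\sum_{j=1}^mc_j(\theta)^2,\qquad \pi_\theta=\sum_{j=1}^m\frac{c_j(\theta)}{\sqrt j}\,h_{j-1}.$$
Each $c_j$ agrees on the sphere with a homogeneous polynomial of degree $j$. Moreover,
$$\|\Pi_tu_t\|^2=\sum_i\alpha(\theta_{t,i})^2,\qquad G_t=d\,\mathbf E_\theta\,\alpha(\theta)^2.$$
Let $\mathbf E_t$ denote expectation over $Q_t$ given the earlier weights. Then $\mathbf E_t\xi_t=0$.

We will propagate the following events, which depend only on $Q_0,\dots,Q_{t-1}$:
$$\mathcal A_t=\Big\{(t+1)G_t+\sum_{r<t}(r+1)D_r\le s\Big\},\qquad \mathcal B_t=\big\{\mathbb E|Z_t|^p\le1/d\big\}.$$

For a scalar or vector polynomial $P$ of degree at most $m$, let $\Lambda_P=\sum_{l=0}^m|\nabla^lP(X_0)|$, using Frobenius norms. Cauchy–Schwarz, hypercontractivity and Taylor's formula give
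$$\|\Lambda_P\|_q\le C_q\|P\|,\qquad |\nabla^lP(X_0+z)|\le\Lambda_P(1+|z|)^{m-l}\quad(0\le l\le m).\tag{4}$$

**Lemma 2.** *There is $\delta=Cd^{-1/p}$ such that the following hold on $\mathcal B_t$.*

*(a) We have $\|u_t\|\le\delta$ and $\|M_t-I\|_{\rm op}\le\delta$. Also $\|P(X_t)\|_4\le C\|P\|$ whenever $\deg P\le m$.*

*(b) We have $\mathcal L_t\ge(\frac12-C\delta)\|u_t\|^2$ and $\mathcal L_t-\mathcal L_{t+1}\ge(\frac12-C\delta)\|\Pi_tu_t\|^2$.*

*Consequently,*
$$\sum_{t<T}\mathbf E[1_{\mathcal B_t}G_t]\le3s^2.\tag{5}$$

*Proof.* (a) By (4) and Hölder's inequality, $\|P(X_t)-P(X_0)\|_4\le Cd^{-1/p}\|P\|$. By Cauchy–Schwarz and hypercontractivity,
$$\big|\mathbb E[(P\cdot P')(X_0)]-\gamma(P\cdot P')\big|\le Cs\|P\|\|P'\|.$$
Since $s\le d^{-1/p}$, the same bound holds at $X_t$ with $d^{-1/p}$ in place of $s$. Taking $P'=1$ bounds $u_t$, and taking gradients for $P$ and $P'$ bounds $M_t-I$.

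(b) Suppose $\gamma(P)=0$, and let $g$ be $P$ clipped to $[-1,1]$. Then $|P-g|\le|P|^3$ and $e^g\le1+g+g^2/2+|g|^3$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(\nu\|\gamma)\ge\nu(P)-\tfrac12\gamma(P^2)-\nu(|P|^3)-2\gamma(|P|^3).$$
For the law of $X_t$ and $P=u_t$, the right side is at least $\frac12\|u_t\|^2-C\|u_t\|^3$. For the law of $\theta\cdot X_t$ and $P=\sum_{j=1}^mc_j(\theta)h_j$, it is at least $\frac12\alpha(\theta)^2-C\alpha(\theta)^3$. Now use $\alpha(\theta)\le\|u_t\|\le\delta$ and (1).

Summing the second inequality in (b) and taking expectations proves (5). ∎

The next lemma says that a fresh random direction detects only low-degree departures from the Gaussian.

**Lemma 3.** *Let $g:\mathbb R\to\mathbb R$ satisfy $|g(y)|\le C(1+|y|)^{2m}$ and be orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $m$. On $\mathcal B_t$,*
$$\mathbf E_\theta\big(\mathbb Eg(\theta\cdot X_t)\big)^2\le Cd^{-N}.$$

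*Proof.* Let $X,X'$ be independent copies of $X_t$. The left side equals $\mathbb E\,\mathbf E_\theta[g(\theta\cdot X)g(\theta\cdot X')]$. Let $\Sigma$ be the $2\times2$ Gram matrix of $X,X'$, divided by $d$.

Gaussian concentration and Cauchy–Schwarz show that $\big||X_0|^2-d\big|$ and $|X_0\cdot X_0'|$ are at most $d^{0.6}$ with overwhelming probability. Also $\mathbb P(|Z_t|>d^{0.1})\le d^{-2N}$, because $p\ge20N$. Thus $\|\Sigma-I\|_{\rm op}\le Cd^{-0.4}$ outside an event of probability $Cd^{-2N}$. By (2) and Cauchy–Schwarz, that event contributes $O(d^{-N})$.

Fix a pair outside that event. Under the law of $\theta$, the vector $(\theta\cdot X,\theta\cdot X')$ has density
$$\psi(y)=\frac{d-2}{2\pi d}(\det\Sigma)^{-1/2}\Big(1-\frac{y^T\Sigma^{-1}y}d\Big)_+^{(d-4)/2}.$$
In $\log[\psi(y)/(\varphi(y_1)\varphi(y_2))]$, truncate the series of $\log(1-y^T\Sigma^{-1}y/d)$ after $3N$ terms. The result is a polynomial $S$ of degree at most $6N$ with coefficients $O(d^{-0.4})$. On the disc $|y|\le\log d$, the truncation error is $O(d^{-N})$ and $|S|\le d^{-1/3}$. Hence, on this disc,
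$$\psi(y)=\varphi(y_1)\varphi(y_2)\big(P(y)+O(d^{-N})\big),\qquad P=\sum_{l<3N}S^l/l!.$$
The polynomial $P$ has bounded coefficients and degree at most $18N^2\le m$. Therefore $g(y_1)g(y_2)P(y)$ has Gaussian integral zero over $\mathbb R^2$. Since $\psi(y)\le Ce^{-|y|^2/4}$, both integrals over the complement of the disc are $O(d^{-N})$. ∎

We can now linearize a layer. Define
$$V_t=X_{t+1}-X_t,\qquad \tilde V_t=-\sum_i\theta_{t,i}\,\pi_{\theta_{t,i}}(\theta_{t,i}\cdot X_t)=-\nabla\mathcal N^{-1}\Pi_tu_t(X_t).$$
Put $E_t=V_t-\tilde V_t$ and $\beta_t=d^{2\varepsilon}G_t+d^{-3K}$. Let $\mathcal C_t$ be the event that every row $\theta$ of $Q_t$ satisfies
$$\alpha(\theta)^2\le d^{\varepsilon-1}G_t,\qquad \sup_{|y|\le R}\big|\mathbb P(\theta\cdot X_t\le y)-\Phi(y)+\varphi(y)\pi_\theta(y)\big|\le d^{-2\kappa}.$$

**Lemma 4.** *(a) We have $\mathbf P(\mathcal B_t\setminus\mathcal C_t)\le d^{-K-1}$.*

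*(b) On $\mathcal B_t\cap\mathcal C_t$, every row $\theta$ and every $|y|\le R$ satisfy*
$$|\sigma_{t,\theta}(y)-y+\pi_\theta(y)|+|\sigma_{t,\theta}(y)-y|^2\le\beta_t/d.$$

*(c) On $\mathcal B_t\cap\mathcal C_t\cap\mathcal B_{t+1}$,*
$$u_{t+1}=u_t-M_t\Pi_tu_t+\eta_t,\qquad \|\eta_t\|\le C\beta_t.$$

*Proof.* (a) The first condition in $\mathcal C_t$ is overwhelming by Lemma 1(b). In the second, the expression inside the absolute value is $\mathbb Eg_y(\theta\cdot X_t)$, where
$$g_y(z)=1_{z\le y}-\Phi(y)+\varphi(y)\sum_{j=1}^m\frac{h_{j-1}(y)}{\sqrt j}h_j(z).$$
This is an indicator minus its projection on the polynomials of degree at most $m$. Lemma 3 therefore applies, uniformly in $y$.

Take a grid in $[-R,R]$ that includes the endpoints, has spacing at most $d^{-2\kappa-1}$, and has at most $d^{2\kappa+2}$ points. By Chebyshev's inequality, the error is at most $d^{-2\kappa-1}$ for all grid points and rows, except with probability $Cd^{6\kappa+5-N}=Cd^{5-\kappa}$. Distribution functions are monotone and $\Phi-\varphi\pi_\theta$ is $C$-Lipschitz, so the required bound follows between grid points.

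(b) For $|y|\le R$ we have $\varphi(y)\ge d^{-\kappa}/\sqrt{2\pi}$. Hence
$$\Phi(\sigma_{t,\theta}(y))=\Phi(y)+\varphi(y)z,\qquad z=-\pi_\theta(y)+O(d^{-\kappa}).$$
Here $|z|\le CR^m\alpha(\theta)+Cd^{-\kappa}=o(1/R)$. For $|a|\le1/R$, we have $\Phi(y+a)=\Phi(y)+\varphi(y)(a+O(Ra^2))$. Inverting gives $\sigma_{t,\theta}(y)=y+z+O(Rz^2)$. The left side of (b) is thus at most $CR^{2m+1}\alpha(\theta)^2+Cd^{-\kappa}\le\beta_t/d$.

(c) If all coordinates of $Q_tX_t$ lie in $[-R,R]$, then (b) gives $|E_t|+|V_t|^2\le\beta_t$. On $\mathcal C_t$, the remaining data have probability at most $Cd^{1-\kappa}$. We have $\|V_t\|_8\le2$ by $\mathcal B_t\cap\mathcal B_{t+1}$, and $\|\tilde V_t\|_4\le C$ by Lemma 2. Hölder's inequality gives
$$\|E_t\|_2+\|V_t\|_4^2\le C\beta_t+Cd^{(1-\kappa)/4}\le C\beta_t.$$
For $P\in\mathcal P$, the definition of $M_t$ gives
$$\langle P,\eta_t\rangle=\mathbb E\big[P(X_{t+1})-P(X_t)-\nabla P(X_t)\cdot\tilde V_t\big].$$
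By Taylor's formula and (4), its absolute value is at most
$$\mathbb E\big[\Lambda_P(1+|Z_t|+|Z_{t+1}|)^m(|E_t|+|V_t|^2)\big]\le C\beta_t\|P\|.\qquad∎$$

To obtain a descent inequality, we replace $G_t$ by an equivalent quantity. For a positive operator $S$, write $\|u\|_S^2=\langle u,Su\rangle$.

**Lemma 5.** *There is a deterministic operator $S$ with $\Theta\preceq S\preceq C\Theta$ such that, on $\mathcal B_t$,*
$$\mathbf E_t\big[1_{\mathcal C_t\cap\mathcal B_{t+1}}\|u_{t+1}\|_S^2\big]\le\|u_t\|_S^2-\tfrac12D_t+C(\beta_t^2+d^{-N}G_t).$$

*Proof.* We drop the subscript $t$. Let $I_j$ be the projection on $\mathcal H_j$, and put
$$G^{(j)}=\|I_ju\|_\Theta^2,\qquad H=\sum_{j=2}^md^{1-j}G^{(j)}.$$
Theorem 1 gives $H\le CD$.

*Step 1: the noise.* Since $\Pi$ is the identity on $\mathcal H_1$, we have $I_1\xi=0$. Also $\mathbf E_t\|I_j\xi\|^2\le G^{(j)}$. Apply Lemma 1(a) to $g(\theta)=c_j(\theta)h_{j,\theta}$ in the norm $\|\cdot\|_\Theta$, and use (3). This gives a constant $C_0$ with
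$$\mathbf E_t\|\xi\|_\Theta^2\le C_0H.\tag{6}$$

*Step 2: the effect of $M-I$ on the noise.* Let $\theta,\theta'$ be independent, and put $\rho=\theta\cdot\theta'$. Then
$$\langle h_{l,\theta},(M-I)h_{j,\theta'}\rangle=\sqrt{l/j}\;\rho\,e_{lj},$$
where $e_{lj}$ is $\mathbb E[h_{l-1}(\theta\cdot X)h_{j-1}(\theta'\cdot X)]$ minus its value for Gaussian $X$.

The Gram–Schmidt basis of $\theta,\theta'$ is a uniform orthonormal pair. In this basis, fix $2m+1$ pairwise nonparallel unit vectors $\omega_a$. Each of them is uniform on the sphere. Together with the constants, the functions $h_{n,\omega_a}$ with $1\le n\le2m$ span the polynomials of degree at most $2m$ on this plane. Hence $e_{lj}$ is a linear combination of the numbers $c_n(\omega_a)$ with bounded coefficients.

We have $\mathbf E\,c_n(\theta)^2\le G/d$ for $n\le m$. For $m<n\le2m$, Lemma 3 gives the bound $Cd^{-N}$. By Lemma 1(b), $(\mathbf E|e_{lj}|^6)^{1/3}\le C(G/d+d^{-N})$. Lemma 1 and Hölder's inequality now yield
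$$\mathbf E_t\|(M-I)\xi\|_\Theta^2\le Cd^2\sum_{l,j}\mathbf E\big[\alpha(\theta')^2\rho^2e_{lj}^2\big]\le CF,\qquad F:=G^2+d^{-N}G.\tag{7}$$

*Step 3: descent.* Set
$$S=\Theta+3C_0\sum_{j=2}^md^{1-j}I_j.$$
By Theorem 1, $\Theta\preceq S\preceq C\Theta$, $\|Su\|^2\le CD$ and $\|S\|_{\rm op}\le1+C/d$. Since $\langle Su,\Theta u\rangle=D+3C_0H$, Lemma 2(a) gives
$$\|u-M\Theta u\|_S^2\le\|u\|_S^2-2D-6C_0H+(1+o(1))D.$$
By Steps 1 and 2,
$$\mathbf E_t\|M\xi\|_S^2\le\tfrac32\mathbf E_t\|\xi\|_S^2+3\,\mathbf E_t\|(M-I)\xi\|_S^2\le6C_0H+CF.$$
Put $\tilde u=u-M\Theta u-M\xi$. Because $\mathbf E_t\xi=0$, these estimates give
$$\mathbf E_t\|\tilde u\|_S^2\le\|u\|_S^2-\tfrac34D+CF,\qquad \mathbf E_t\|S\tilde u\|^2\le C(D+F).$$
On $\mathcal C_t\cap\mathcal B_{t+1}$, Lemma 4(c) gives
$$\|u_{t+1}\|_S^2\le\|\tilde u\|_S^2+C\beta\|S\tilde u\|+C\beta^2.$$
The right side is nonnegative, so we may drop the indicator when taking its expectation. Young's inequality bounds the expected middle term by $(D+F)/4+C\beta^2$. Finally, $G^2\le\beta^2$. ∎

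Let $\mathcal E_0=\mathcal A_0\cap\mathcal B_0$, which always holds because $G_0\le s^2$. Define
$$\mathcal E_{t+1}=\mathcal E_t\cap\mathcal C_t\cap\mathcal B_{t+1}\cap\mathcal A_{t+1}.$$

**Lemma 6.** *For $t<T$, we have $\mathbf P\big((\mathcal E_t\cap\mathcal C_t)\setminus\mathcal B_{t+1}\big)\le d^{-K-1}$.*

*Proof.* In this proof, probabilities and $L^q$ norms are joint over the data and the weights. We use the filtration $\mathcal G_r=\sigma(X_0,Q_0,\dots,Q_{r-1})$ and the decomposition
$$V_r=-P_r(X_r)-\nabla\mathcal N^{-1}\xi_r(X_r)+E_r,\qquad P_r=\nabla\mathcal N^{-1}\Theta u_r.$$

*Drift.* The events $\mathcal A_r$ and the bound $D_r\le G_r$ imply $\sum_{r<T}1_{\mathcal E_r}(r+1)D_r\le s$. By (4) and Cauchy–Schwarz, $\sum_{r<T}1_{\mathcal E_r}\Lambda_{P_r}$ has $L^q$ norm at most $C_q\sqrt{s\log d}$. It is therefore at most $d^{-4\varepsilon}$ with overwhelming probability.

*Martingale.* The second terms, multiplied by $1_{\mathcal E_r}$, are the conditionally centered versions of $1_{\mathcal E_r}\tilde V_r$. We have
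$$|\tilde V_r|^2\le C\sum_i\alpha(\theta_{r,i})^2\,(1+|\theta_{r,i}\cdot X_r|)^{2m}.$$
Lemma 1(b), (2) and $\mathcal A_r$ give $\|1_{\mathcal E_r}\tilde V_r\|_{L^q}^2\le C_qs/(r+1)$. By Burkholder's inequality, all partial sums of the martingale are at most $d^{-4\varepsilon}$ with overwhelming probability.

*Large coordinates.* The vector $Q_rX_r/|X_r|$ is uniform and independent of $\mathcal G_r$. Attaching independent radii, we write it as $g_r/|g_r|$, where the $g_r$ are independent standard Gaussian vectors. Let $J$ count the pairs $(r,i)$ with $r<T$ and $|g_{r,i}|>R/4$. Then $J$ is binomial, with mean at most $2d^{K+1-\kappa/16}=2d^{-K-4}$.

With overwhelming probability, $J\le\log d$ and $|X_0|\le\frac32\sqrt d$, and for all $r<T$ and $i$,
$$|g_r|\ge\sqrt d/2,\qquad |g_{r,i}|\le\log d,\qquad |\theta_{r,i}\cdot X_{r+1}|\le\log d.$$
The last bound holds because each activation output is standard normal.

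*Induction.* Work on $\mathcal E_t\cap\mathcal C_t$ and on all the overwhelming events above. We claim that, for $r\le t+1$,
$$|Z_r|\le d^{-3\varepsilon}+6J\log d\le\log^3d.\tag{8}$$
Suppose this holds at all earlier times $r'$. At those times $|X_{r'}|\le2\sqrt d$, so $|\theta_{r',i}\cdot X_{r'}|\le4|g_{r',i}|$. Hence at most $J$ coordinates in total lie outside $[-R,R]$.

Each such coordinate has input at most $4\log d$, output at most $\log d$, and $|\pi_\theta|\le C\delta\log^md\le1$. It contributes at most $6\log d$ to $\sum_{r'}|E_{r'}|$. By Lemma 4(b), all other coordinates together contribute at most
$$\sum_{r'}\beta_{r'}\le Cd^{2\varepsilon}s\log d+d^{-2K}\le d^{-4\varepsilon}.$$
By (4), the drift contributes at most $d^{-4\varepsilon}(1+\log^3d)^m$. The martingale contributes at most $d^{-4\varepsilon}$. This proves (8).

Using (2) on the exceptional event, and $\varepsilon p\ge K+1$, we obtain
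$$\mathbf E\big[1_{\mathcal E_t\cap\mathcal C_t}\,\mathbb E|Z_{t+1}|^p\big]\le d^{-3\varepsilon p}+C(\log d)^{3p}d^{-K-4}\le d^{-K-2}.$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Put
$$Y_t=(t+1)\|u_t\|_S^2+\tfrac12\sum_{r<t}(r+1)D_r.$$
On $\mathcal E_t$ we have $(t+2)d^{4\varepsilon}G_t\le2sd^{4\varepsilon}\le1$. Lemma 5 therefore gives, on $\mathcal E_t$ and for $t<T$,
$$\mathbf E_t[1_{\mathcal C_t\cap\mathcal B_{t+1}}Y_{t+1}]\le Y_t+CG_t+Cd^{-5K}.$$
If $\mathcal A_{t+1}$ fails, then $Y_{t+1}>s/2$. Summing over $t$, and using (5) and $Y_0\le Cs^2$, gives
$$\mathbf E[1_{\mathcal E_T}Y_T]+\frac s2\sum_{t<T}\mathbf P\big((\mathcal E_t\cap\mathcal C_t\cap\mathcal B_{t+1})\setminus\mathcal A_{t+1}\big)\le Cs^2.\tag{9}$$
Together with Lemmas 4(a) and 6, this shows $\mathbf P(\mathcal E_T)\ge1-Cs-2/d$. The first assertion follows from $\mathcal B_t$ and Lemma 2(a).

For the second assertion, define $\Delta'_0=\Delta''_0=0$ and
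$$\begin{aligned}\Delta'_{t+1}&=(I-\Pi_t)\Delta'_t+a_t,&\qquad a_t&=-1_{\mathcal E_t}(M_t-I)\xi_t,\\ \Delta''_{t+1}&=(I-\Pi_t)\Delta''_t+b_t,&\qquad b_t&=\eta_t-(M_t-I)\Theta u_t.\end{aligned}$$
On $\mathcal E_T$, Lemma 4(c) gives $u_t-v_t=\Delta'_t+\Delta''_t$.

Since $\mathbf E_ta_t=0$, expanding the square gives
$$\mathbf E_t\|\Delta'_{t+1}\|^2\le\|\Delta'_t\|^2-\tfrac12\mathbf E_t\|\Pi_t\Delta'_t\|^2+3\,\mathbf E_t\|a_t\|^2.$$
By (5), $\sum_t\mathbf E\|a_t\|^2\le3\delta^2s^2$. Summation and optional stopping show that both $\sum_t\|\Pi_t\Delta'_t\|^2$ and $\max_t\|\Delta'_t\|^2$ are $O_{\mathbf P}(\delta^2s^2)$.

Next, let $b=\sum_{t<T}\|b_t\|$. Then $\max_t\|\Delta''_t\|\le b$, and telescoping $\|\Delta''_t\|^2$ gives $\sum_t\|\Pi_t\Delta''_t\|^2\le3b^2$. By Cauchy–Schwarz, $\sum_{t<T}\sqrt{D_t}\le C\sqrt{Y_T\log d}$. Hence (5) and (9) give
$$\mathbf E[1_{\mathcal E_T}b]\le C\big(\delta s\sqrt{\log d}+d^{2\varepsilon}s^2+d^{-2K}\big)=o(s).\qquad∎$$

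### A.3 The Learning Curve

Let $\Gamma_d^{\le m}$ be the part of $\Gamma_d$ with $j\le m$.

**Lemma 7.** *For every $t\ge1$, we have $\mathbf E\big|s^{-2}\|v_t\|^2-\Gamma_d^{\le m}(t)\big|\le Cd^{-1/2}$.*

*Proof.* Each $\Pi_t$ preserves $\mathcal H_j$, so we treat one degree $j$ and divide $v_t$ by $s$. Let $I_{j,n}$ be the projection on $\mathcal H_{j,n}$, and abbreviate $\lambda_n=\lambda_{j,n}$. Put $\bar G_t=\langle v_t,\Theta v_t\rangle$. Since $\|v_{t+1}\|^2=\|v_t\|^2-\|\Pi_tv_t\|^2$, we have $\bar G_t\le1$ and $\sum_t\mathbf E\bar G_t\le1$.

Let $n\ge1$. Since $\lambda_n\ge d^{2-j}/C$, the bound (3) gives $\|I_{j,n}h_{j,\theta}\|^2\le C/d$. Lemma 1(a) then gives
$$\mathbf E_t\|I_{j,n}(\Pi_t-\Theta)v_t\|^2\le C\bar G_t/d.$$
Write $I_{j,n}v_t=(1-\lambda_n)^tI_{j,n}v_0+z_t$. Then $z_0=0$ and
$$\mathbf E\|z_{t+1}\|^2\le(1-\lambda_n)\mathbf E\|z_t\|^2+C\,\mathbf E\bar G_t/d.$$
Thus $\lambda_n\sum_t\mathbf E\|z_t\|^2\le C/d$. Since $\lambda_n\sum_t(1-\lambda_n)^{2t}\le1$, Cauchy–Schwarz gives
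$$\lambda_n\sum_t\mathbf E\Big|\|I_{j,n}v_t\|^2-(1-\lambda_n)^{2t}w_{j,n}\Big|\le Cd^{-1/2}.\tag{10}$$

The total energy satisfies the exact recursion
$$\|v_{t+1}\|^2=(1-\lambda_0)\|v_t\|^2-\sum_{n\ge1}(\lambda_n-\lambda_0)\|I_{j,n}v_t\|^2-\zeta_t,\qquad \zeta_t=\|\Pi_tv_t\|^2-\bar G_t.$$
The $\zeta_t$ are martingale differences. Lemma 1 gives $\mathbf E_t\zeta_t^2\le C\bar G_t^2/d$, so $\sum_t\mathbf E\zeta_t^2\le C/d$.

Solve the recursion, insert (10), and sum the geometric series. Up to an $L^1$ error of $Cd^{-1/2}$, the energy $\|v_t\|^2$ equals
$$w_j(1-\lambda_0)^t-\sum_{n\ge1}w_{j,n}\,\frac{\lambda_n-\lambda_0}{2\lambda_n-\lambda_n^2-\lambda_0}\Big[(1-\lambda_0)^t-(1-\lambda_n)^{2t}\Big].$$
For $j=1$, this vanishes. For $(j,n)=(2,1)$, we have $\lambda_n=1$, so the fraction is one and that component contributes zero. In every other case, $\lambda_n$ and $\lambda_0/\lambda_n$ are $O(1/d)$, so the fraction is $\frac12+O(1/d)$. Summing over $j\le m$ proves the lemma. ∎

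**Proof of Theorem 3.** Let $\ell(x)=(1+x)\log(1+x)-x$, so that $\mathcal L_0=\gamma(\ell(sf))$. We have $0\le\ell(x)\le x^2$, and $\ell(x)/x^2\to\frac12$ as $x\to0$. By (ii) and hypercontractivity, the functions $f^2$ are uniformly integrable as $d$ varies. Therefore
$$\mathcal L_0=(\tfrac12+o(1))s^2.$$

Fix $m\ge m_0$ and put $\tau_m=\sum_{j>m}w_j$. The linearized process satisfies
$$\sum_{r<t}\|\Pi_rv_r\|^2=s^2(1-\tau_m)-\|v_t\|^2.$$
On $\mathcal E_T$, Lemma 2(b) gives
$$(\tfrac12-C\delta)\|u_t\|^2\le\mathcal L_t\le\mathcal L_0-(\tfrac12-C\delta)\sum_{r<t}\|\Pi_ru_r\|^2.$$
Theorem 2 lets us replace $u$ by $v$ on both sides. Thus, uniformly in $t\le T$,
$$s^{-2}\|v_t\|^2-o_{\mathbf P}(1)\le\mathcal L_t/\mathcal L_0\le s^{-2}\|v_t\|^2+\tau_m+o_{\mathbf P}(1).$$
Also $0\le\Gamma_d-\Gamma_d^{\le m}\le\tau_m$. Apply Lemma 7, let $d\to\infty$, and then let $m\to\infty$. For every $a>0$, this gives
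$$\max_{1\le t\le T}\mathbf P\big(|\mathcal L_t/\mathcal L_0-\Gamma_d(t)|>a\big)\to0.$$

Both $\mathcal L_t/\mathcal L_0$ and $\Gamma_d(t)$ are nonincreasing in $t$ and lie in $[0,1]$. Split $\{1,\dots,T\}$ into at most $1+1/a$ intervals on which $\Gamma_d$ varies by at most $a$. With probability tending to one, the error is at most $a$ at all their endpoints. By monotonicity, it is then at most $2a$ for every $t$. ∎
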